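# Dimension-Free *n*-Coherence of Bayesian Sample Size Estimation for Convex Promising Zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian estimator of sample size (BESS) of Bi and Ji fixes the evidence that a trial is expected to show and enlarges the trial until the posterior probability of success reaches a confidence $c$. This presupposes *$n$-coherence*: more patients with the same evidence should give more confidence. The property is known for one or two arms, beyond a minimum sample size that depends on the evidence and the margin. We show that the confidence itself certifies coherence. Our setting has any number of independent binary, count or known-variance normal arms, growing in proportion, with conjugate priors. Success may be defined by any convex set of mean parameters.

Let $\Delta$ be the standardized distance from the posterior mean to the evidence. Suppose first that all posterior shape parameters are at least one, no prior outweighs its data, and $\Delta$ is below an absolute constant. Then a confidence above an absolute level $c_*<1$ never decreases again. Suppose next that $\Delta\le D$. Then the same holds at every level $c>\Phi(2D)$, once the shape parameters and the ratios of data to prior sample size exceed a bound depending only on $c$ and $D$. The level $\Phi(2D)$ is sharp. No constant depends on the number of arms or on the convex set, although we do not evaluate the constants numerically. Among positive continuous priors, only the flat prior on the natural parameter can be coherent uniformly in the number of arms.

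## 1 Introduction

### 1.1 Motivation

Bi and Ji (2024) choose a sample size from three quantities: the number of patients $n$, the observed evidence $e$, and the posterior probability $\xi(n)$ of the alternative. BESS reports the first $n$ at which $\xi(n)\ge c$. This number can be read as the number of patients needed only if $\xi$ stays above $c$ afterwards.

Dose optimization usually involves several doses and both efficacy and safety. Success then means that a vector of parameters lies in a *promising zone*, an extension that Bi and Ji suggest in their Discussion. Such zones are typically convex, since they intersect non-inferiority constraints, toxicity limits and lower bounds on concave utilities. They are rarely symmetric, and the number of parameters may be large relative to the number of events in each. We ask for a guarantee of coherence that holds for all such zones at once.

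### 1.2 Review of Monotonicity Results

The closest results are Propositions 1–3 and Theorems 2–4 of Bi and Ji (2024). They concern a half-line in one arm or a half-plane in two arms, and have the following form.

> **Statement 1:** Given the priors, a margin, and evidence exceeding the margin, there is an $n_{\min}$, depending on these inputs, beyond which confidence increases with $n$.

Hart and Rinott (2022) study the expected posterior probability as a function of $n$. Ekström and Wang (2021) and Bayraktar and Wang (2026) compare one-parameter posteriors at different times while holding a posterior quantity fixed. With the mean held fixed, one-parameter conjugate laws and Dirichlet means decrease in convex order as their weight grows (Yu, 2011; Letac and Piccioni, 2018). Convex order controls expectations of convex functions, but it does not order probabilities of convex sets.

The classical inequalities for such probabilities assume that both the law and the set are symmetric (Anderson, 1955; Proschan, 1965; Olkin and Tong, 1988). Without symmetry, tail comparisons are available for a single positive linear combination of gamma variables (Bock et al., 1987; Székely and Bakirov, 2003).

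Normal approximation does not settle the question. With a fixed number of events per arm and more and more arms, the positive orthant has posterior probability one, while its probability under the approximating normal law tends to zero.

### 1.3 Main Idea

For priors that are flat on the natural scale, such as $\text{Beta}(0,0)$, our results read as follows.

> **Statement 2:** For each $c>1/2$ there is a number $a(c)$ such that, if every discrete arm has at least $a(c)$ events (and as many non-events, if binary), a confidence of at least $c$ never decreases again. This holds for every number of independent arms and every convex zone. For $c$ above an absolute level $c_*<1$, one may take $a(c)=1$.

A normal posterior contracts linearly toward a point as $n$ grows, so every convex set containing that point gains mass. Beta and gamma posteriors contract nonlinearly, and much more slowly near the ends of their support. In high dimension some coordinates always lie near those ends.

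We therefore split each posterior into log-concave pieces and contract each piece toward its own center. The splitting has small maximal correlation, so knowing all the pieces says little about whether the zone is missed, whatever the dimension. We then compare the true contraction with the piecewise one, coordinate by coordinate. Writing a dilation derivative as a sum over coordinates is in the spirit of the Gaussian convex influences of De, Nadimpalli and Servedio (2022).

Sections 2 and 3 give the model and notation. Section 4 states the coherence theorems, and Section 5 examines the need for their assumptions. Section 6 considers a dose optimization trial and Section 7 concludes. Proofs are in the Appendix.

## 2 Probability Model

There are $d$ independent arms. An "arm" may also be a stratum or an independently modeled endpoint. Arm $j$ has mean parameter $\theta_j$, sample size $n_j$ and sample mean $e_j$. The sizes $n_j$ are fixed positive multiples of $n$. We treat $n$ as real, so monotonicity holds in particular along the attainable integer sizes.

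Each sampling model has density proportional to $\exp\{\omega y-\psi(\omega)\}$, with natural parameter $\omega\in\mathbb R$ and mean $\theta=\psi'(\omega)$. The priors are independent and conjugate:

$$\pi_j(d\omega)\propto\exp\{s_j\omega-k_j\psi(\omega)\}\,d\omega,\qquad k_j\ge0 .$$

Improper priors are allowed. Put $N_j=n_j+k_j$ and $\bar e_j=(n_je_j+s_j)/N_j$. The posterior of $\theta_j$ has mean $\bar e_j$, and we denote its standard deviation by $\sigma_j$. Different arms may follow different rows of Table 1.

| Outcome | Prior for $\theta_j$ | Posterior of $\theta_j$ | $(\bar e_j-e_j)^2/\sigma_j^2$ |
|---|---|---|---|
| Binary | $\text{Beta}(s_j,k_j-s_j)$ | $\text{Beta}(\alpha_j,\beta_j)$ | $(s_j-k_je_j)^2\left(\frac1{\alpha_j}+\frac1{\beta_j}+\frac1{\alpha_j\beta_j}\right)$ |
| Count | $\text{Gamma}(s_j,k_j)$ | $\text{Gamma}(\alpha_j,N_j)$ | $(s_j-k_je_j)^2/\alpha_j$ |
| Normal, variance scaled to 1 | $N(s_j/k_j,1/k_j)$ | $N(\bar e_j,1/N_j)$ | $(s_j-k_je_j)^2/N_j$ |

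*Table 1. The three models. The shape parameters are $\alpha_j=N_j\bar e_j$ and, for binary arms, $\beta_j=N_j(1-\bar e_j)$. Normal arms have none.*

We call $s_j=k_j=0$ the *flat prior*. Under it, the shape parameters are the numbers of events and non-events.

## 3 Confidence, Evidence and Prior Shift

### 3.1 Confidence and Evidence

The evidence is the vector $\boldsymbol e=(e_1,\dots,e_d)$, held fixed as $n$ varies. The promising zone is a convex set $\Theta^*\subset\mathbb R^d$, and the confidence is

$$\xi(n)=\Pr(\boldsymbol\theta\in\Theta^*\mid\boldsymbol e,n).$$

Bi and Ji also allow the prior odds of the two hypotheses to be reset. This multiplies the posterior odds by a constant free of $n$, so a threshold on their confidence is a threshold on $\xi$.

We say that the design is *coherent from $n_1$ at rate $\kappa>0$* if $n^\kappa\{1-\xi(n)\}$ is nonincreasing on $[n_1,\infty)$. In that case $\xi$ is strictly increasing there, unless it is identically one.

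### 3.2 Prior Shift

An optimistic prior can produce a high confidence that later data erode. We measure this effect by

$$\delta_j=\frac{\bar e_j-e_j}{\sigma_j},\qquad \Delta(n)=\Big(\sum_{j=1}^d\delta_j^2\Big)^{1/2}.$$

The shift $\Delta$ vanishes for flat priors and for priors centered at the evidence. By Table 1 it is nonincreasing in $n$, while the shape parameters are nondecreasing.

## 4 Conditions for *n*-Coherence

### 4.1 High Confidence

**Theorem 1.** *There are absolute constants $c_*<1$, $\Delta_*>0$ and $\kappa>0$ with the following property, for every $d$ and every convex $\Theta^*\subset\mathbb R^d$. Suppose that at $n=n_1$ all shape parameters are at least $1$, $n_j\ge k_j$ for every $j$, and*

$$\Delta(n_1)\le\Delta_*,\qquad \xi(n_1)\ge c_* .$$

*Then the design is coherent from $n_1$ at rate $\kappa$.*

The proof is in Appendix A.5. Under flat priors and integer counts, the only requirement besides $\xi(n_1)\ge c_*$ is that the posterior be proper.

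### 4.2 The Sharp Confidence Level

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 2.** *Let $D\ge0$ and $\Phi(2D)<c<1$. There are $a<\infty$ and $\kappa>0$, depending only on $c$ and $D$, with the following property, for every $d$ and every convex $\Theta^*\subset\mathbb R^d$. Suppose that at $n=n_1$ all shape parameters are at least $a$, $n_j\ge ak_j$ for every $j$, and*

$$\Delta(n_1)\le D,\qquad \xi(n_1)\ge c .$$

*Then the design is coherent from $n_1$ at rate $\kappa$.*

The proof is in Appendix A.6. Under flat priors every $c>1/2$ is covered.

**Remark 1.** The level $\Phi(2D)$ cannot be lowered. Take one normal arm with $\bar e\ge e$ and $\Theta^*=[t,\infty)$. Then $\xi=\Phi(z)$, where $z=\sqrt N(e-t)+(s-ke)/\sqrt N$, and

$$\frac{dz}{dN}=\frac{z-2\Delta}{2N}.$$

Thus the confidence is decreasing whenever $\xi<\Phi(2\Delta)$, however large $n$ and $n/k$ are.

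**Corollary 1.** *Take $c\ge c_*$ in Theorem 1, or $c$ as in Theorem 2. Suppose that the conditions of that theorem, other than the one on $\xi$, hold at $n_1$ for every evidence vector in a set $\mathcal E$. Then*

$$\Big\{n\ge n_1:\ \inf_{\boldsymbol e\in\mathcal E}\Pr(\boldsymbol\theta\in\Theta^*\mid\boldsymbol e,n)\ge c\Big\}$$

*is empty or a half-line.*

Indeed, if $n$ belongs to this set, the theorem applies at $n$ to each $\boldsymbol e\in\mathcal E$. On this range the BESS sample size is therefore a true threshold and can be found by bisection. This remains so when unknown control rates are set to their least favorable values in $\mathcal E$.

### 4.3 Composite and Nonparametric Outcomes

Dependent endpoints within one arm can be modeled jointly by a multinomial law.

**Corollary 2.** *Let a probability vector have posterior $\mathrm{Dirichlet}(s_1+ne_1,\dots,s_d+ne_d)$, and let $\Theta^*$ be a convex subset of the simplex. Theorems 1 and 2 hold with shape parameters $s_j+ne_j$, with $n_j=n$, with $k_j=k=\sum_is_i$, and with*

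$$\Delta^2=\sum_j\frac{(s_j-ke_j)^2}{s_j+ne_j}.$$

To see this, write the Dirichlet vector as a normalized vector of independent $\text{Gamma}(s_j+ne_j,\,n+k)$ variables. These are count posteriors from Table 1, and the cone generated by $\Theta^*$ is convex.

The case $s_j=0$ is the Bayesian bootstrap (Rubin, 1981). Hence, for any data set in any sample space, a convex set of distributions with Bayesian bootstrap probability at least $c_*$ cannot lose probability when the data set is replicated.

## 5 Comparison with Other Priors and Zones

For a fixed non-flat conjugate prior, $\Delta^2$ is typically of order $d/n$. The theorems then require a sample size per arm that grows with $d$. The next result shows that some dependence on $d$ is unavoidable, even for non-conjugate priors.

**Theorem 3.** *Fix a model in Table 1, a size $n>0$, and a positive continuous prior density $\pi(\omega)$, possibly improper. Assume that the posterior is proper, with $\mathrm E|\theta|<\infty$, for all $e$ in a nonempty open interval $I$ of possible means. Give each of $d$ independent arms this prior, the same size and the same evidence. Suppose that for some $c\in(0,1)$,*

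$$\xi(n)\ge c\quad\Longrightarrow\quad \xi(n')\ge c\ \text{ for all }n'\ge n$$

*holds for every $d$, every $e\in I$ and every half-space $\Theta^*$. Then $\pi$ is constant.*

The proof is in Appendix A.7. In particular, the Jeffreys and uniform priors for a response rate fail this property at every $n$.

**Remark 2.** Convexity must refer to the mean parameters. For count arms with flat priors, $\mathrm E\log\theta_j=(\log\Gamma)'(ne)-\log n$ increases strictly with $n$. The first step of Appendix A.7 then gives half-spaces in the log rates whose confidence falls from nearly one to nearly zero.

**Remark 3.** The constant $c_*$ must exceed $0.71$. Take one count arm with the flat prior, $e=1$ and $\Theta^*=(-\infty,1.25]$. Then

$$\xi(1)=1-\exp(-1.25)\approx0.7135,\qquad \xi(2)=1-3.5\exp(-2.5)\approx0.7127 .$$

## 6 Demonstration with a Dose Optimization Trial

Suppose that dose 1 is to be compared with several other doses. Let $\theta^E_j$ be the response rates and $\theta^T_j$ the adverse event rates, modeled independently. A natural zone is

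$$\Theta^*=\big\{\theta_1^E\ge\theta_j^E-\theta^*\ \text{ and }\ \theta_1^T\le\theta_j^T\ \text{ for all }j\big\}.$$

It is convex, and it stays convex if we add a toxicity ceiling or a lower bound on a concave utility.

The level in Theorem 2 is easy to compute. Take $\text{Beta}(0.5,0.5)$ priors and 95 patients per arm, as in the example of Bi and Ji, with all observed rates equal to $0.3$. Table 1 gives $\delta_j^2\approx0.0020$. The level $\Phi(2\Delta)$ is about $0.55$ for $d=2$ and $0.61$ for $d=10$, both below the confidence $0.7$ used there. These are the limiting levels for large event counts. Since we have not evaluated $a$, the calculation does not by itself certify the size 95.

## 7 Discussion

For independent conjugate models, coherence follows from the confidence, the prior's weight and shift, and the smallest event count. The margin, the shape of the convex zone and the dimension play no further role. As the event counts grow, the critical level is exactly that of one normal arm, even in dimensions where the posterior is far from normal.

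The constants produced by our proofs are too conservative for numerical use, and the best value of $c_*$ remains open. We also do not treat priors that couple the arms, unknown normal variances, several multinomial arms at once, or allocation ratios that change with $n$.

## Appendix

### A.1 Notation and Standard Facts

Call a real random variable $X$ *standard* if it has mean 0, variance 1 and a log-concave density $p$. Write $F$ for its distribution function and $m=\min(F,1-F)$. Then $m(X)$ is uniform on $(0,1/2)$. Functions of $x$ are considered on the interior of the support. Euler's number is $\mathrm e$, and $C$ denotes a constant that may change from line to line but never depends on $d$ or on the zone.

We use the following published facts.

**(F1)** For standard $X$, we have $p\le1$, $p(x)\le C\mathrm e^{-|x|/C}$ and $\Pr(X\ge0)\ge1/\mathrm e$ (see Lovász and Vempala, 2007, Section 5).

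**(F2)** For standard $X$, we have $p\ge m/\sqrt3$ (Bobkov, 1999). Moreover, $p/F$ is nonincreasing and $p/(1-F)$ is nondecreasing.

**(F3)** If $X$ has independent standard coordinates and $g$ is Lipschitz, then $\mathrm E|g(X)-\operatorname{med}g(X)|\le C\,\mathrm E|\nabla g(X)|$, with $C$ absolute. This is the product theorem of Bobkov and Houdré (1997) combined with (F2).

**(F4)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, for $X$ as in (F3), $\langle u,X\rangle$ is standard for every unit vector $u$.

**(F5)** A log-concave density $g$ on the line satisfies $\int g\log g\ge\log\sup g-1$ (Bobkov and Madiman, 2011).

**(F6)** Say that $(X,Y)$ has maximal correlation at most $\rho$ if $\operatorname{Var}\mathrm E[g(X)\mid Y]\le\rho^2\operatorname{Var}g(X)$ for all square-integrable $g$. If independent pairs $(X_j,Y_j)$ each have this property, so does the pair of vectors (Witsenhausen, 1975).

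### A.2 The Derivative of the Confidence

Fix $n$ and one arm, and drop the index $j$. If the shape parameters are at least 1, then $X=(\theta-\bar e)/\sigma$ is standard under the posterior. Let $\hat\omega$ solve $\psi'(\hat\omega)=\bar e$, and define

$$V=N\{\psi(\omega)-\psi(\hat\omega)-\bar e(\omega-\hat\omega)\},\qquad \zeta=N\sigma(\omega-\hat\omega),\qquad W=\lambda(V+\delta\zeta),$$

where $\lambda=n_j/N_j$. We regard these as functions of $x$. Up to an additive constant, $W$ is the negative log-likelihood $n_j\{\psi(\omega)-e\omega\}$. Define the *flux*

$$J(x)=\mathrm E[(W-\mathrm EW)\,1\{X>x\}].$$

**Lemma 1.** *Assume either*

*(i) the shape parameters are at least 1, $\lambda\ge1/2$ and $|\delta|\le1/16$; or*

*(ii) the shape parameters are at least $a$, $\lambda\ge a/(a+1)$ and $|\delta|\le D$, with $a$ sufficiently large in terms of $D$.*

*Then $\int J=\lambda\delta$, and there is a point $x_0$ such that $J\le0$ to its left and $J\ge0$ to its right. Moreover,*

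$$|J|\le Cm\log(\mathrm e/m),\qquad \pm J\ge m\{\tfrac18\log(1/m)-C\},\tag{A.1}$$

*with the plus sign to the right of the median and the minus sign to its left. Here $C$ is absolute in case (i) and depends only on $D$ in case (ii).*

*In case (ii), as $a\to\infty$ and uniformly over the arms allowed,*

$$\sup|p-\varphi|\to0,\qquad \sup|J-(x/2+\delta)p|\to0,\qquad \|J/p-(x/2+\delta)\|_{L^2(p)}\to0.\tag{A.2}$$

*Proof.* The variable $\zeta$ has density proportional to $\mathrm e^{-V}$, and $V$ is convex in $\zeta$ with $dV/d\zeta=x$. Hence $T(x)=\mathrm E[X1\{X>x\}]$ equals the density of $\zeta$ at the corresponding point. This is the one-dimensional moment measure relation (Cordero-Erausquin and Klartag, 2015). It gives

$$V=\log\{T(0)/T(x)\},\qquad d\zeta/dx=p/T.\tag{A.3}$$

Integration by parts in $\zeta$ yields $\mathrm E[VX]=0$ and $\mathrm E[\zeta X]=1$. Therefore $\int J=\operatorname{Cov}(W,X)=\lambda\delta$.

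Since $W$ is convex in $\omega$, the set $\{W<\mathrm EW\}$ is an interval. The function $J$ vanishes at both ends of the support and has derivative $-(W-\mathrm EW)p$. So it decreases, increases and decreases again, which gives the sign pattern.

From $p\le1$ we get $T(0)=\mathrm E|X|/2\ge1/8$. Cauchy–Schwarz gives $T\le\sqrt m$. For $x\ge0$,

$$T(x)=\{1-F(x)\}\,\mathrm E[X\mid X>x]\ge m(x)T(0),$$

and the same lower bound holds for $x\le0$ by reflection. Thus

$$\tfrac12\log(1/m)-\log8\le V\le\log(1/m).\tag{A.4}$$

We claim that $|\delta\zeta|\le V/2+C$. In case (i), convexity of $V$ gives

$$1\ge T(0)|\zeta|\int_0^1\mathrm e^{-tV}dt\ge\frac{|\zeta|}{8(1+V)},$$

which proves the claim. In case (ii), Stirling's formula and (F1) show that $p\to\varphi$ and $T\to\varphi$ uniformly. By (A.3), $V\to x^2/2$ and $\zeta\to x$ locally uniformly. Put $R=2D+1$. Since $|dV/d\zeta|\ge R$ for $|x|\ge R$, we have $|\zeta|\le V/R+R+1$ for large $a$, and the claim follows again.

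The claim and (A.4) give

$$\tfrac18\log(1/m)-C\le W-\mathrm EW\le\tfrac32\log(1/m)+C .$$

Integrating over the smaller tail proves (A.1).

In case (ii), $W-(x^2/2+\delta x)$ tends to zero locally uniformly and is bounded in $L^2(p)$. It therefore tends to zero in $L^1(p)$, which gives the second limit in (A.2). By (A.1) and (F2), $J/p$ is bounded in $L^4(p)$, and the third limit follows. $\square$

**Reduction.** Let $K$ be the closure of the zone in the coordinates $X=(X_1,\dots,X_d)$. Put $\varepsilon=\Pr(X\notin K)=1-\xi(n)$. The posteriors at different sizes are mutually absolutely continuous, so we may assume $\varepsilon>0$. Differentiating the posterior gives

$$n\xi'(n)=-\sum_j\operatorname{Cov}(W_j,1_K).$$

Call $G:\mathbb R^d\to(0,1]$ *admissible for $K$* if it is continuously differentiable, Lipschitz, log-concave and equal to 1 on $K$. The admissible functions $\exp\{-i\operatorname{dist}(x,K)^2\}$ decrease to $1_K$ as $i\to\infty$.

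For admissible $G$, put $f_j(x)=\mathrm E[G(X)\mid X_j=x]$. These functions are positive, continuously differentiable and, by (F4), log-concave. Orthogonality gives

$$\sum_j\operatorname{Var}f_j(X_j)\le\operatorname{Var}G\le\min(\varepsilon,\mathrm EG).\tag{A.5}$$

Also $\operatorname{Cov}(W_j,G)=\int J_jf_j'$. It therefore suffices to prove, under the conditions of each theorem, that

$$-\sum_j\int J_jf_j'\ge\kappa\varepsilon\quad\text{for every admissible }G\text{ with }\mathrm E(1-G)\ge\varepsilon/2.\tag{A.6}$$

Indeed, letting $G\downarrow1_K$ gives $n\xi'\ge\kappa(1-\xi)$. The conditions on the shape parameters, on $n_j/k_j$ and on $\Delta$ persist as $n$ grows. Since $\xi'>0$ whenever $\xi$ is at or above the required level, the condition on $\xi$ persists as well. Hence $n^\kappa(1-\xi)$ is nonincreasing.

### A.3 Two One-Dimensional Lemmas

In this subsection $X$ is standard, and $f=\mathrm e^{-h}$ is positive, bounded, continuously differentiable and log-concave. Write $\bar f=\mathrm Ef(X)$ and $t=\mathrm E|f(X)/\bar f-1|$.

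**Lemma 2.** *For each $m_0\in(0,1/2)$ there are $t_0,C_0>0$ such that $t\le t_0$ implies*

$$|h'|\le C_0t\quad\text{and}\quad \bar f/2\le f\le2\bar f\qquad\text{on }\{m\ge m_0\}.$$

*Proof.* On the interval $\{m\ge m_0/2\}$ we have $p\ge m_0/4$, so its length is at most $4/m_0$. Each of the two components of $\{m_0/2\le m\le m_0\}$ has length at least $m_0/2$, because $p\le1$.

Cut each component into thirds. The first and the last third each contain a point where $|f/\bar f-1|\le24t/m_0^2$. For small $t_0$, we get $|h+\log\bar f|\le48t/m_0^2$ at these four points. The secant slope of $h$ within each component is then at most $576t/m_0^3$ in absolute value.

By convexity, the same bound holds for $h'$ between the two inner points. Integrating from an inner point gives the bounds on $f$, after reducing $t_0$. $\square$

Call a bounded integrable function $w$ *$m_0$-outward* if $\int w=0$ and there are points $x_2^-<x_1^-\le x_0\le x_1^+<x_2^+$ in $\{m\ge m_0\}$ with the following properties. First, $w\le0$ to the left of $x_1^-$ and $w\ge0$ to the right of $x_1^+$. Second,

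$$\int_{x_1^+}^{x_2^+}w\ge4\int_{x_0}^{x_1^+}(-w)_+,\qquad \int_{x_2^-}^{x_1^-}(-w)\ge4\int_{x_1^-}^{x_0}w_+ .$$

**Lemma 3.** *If $w$ is $m_0$-outward and $t\le t_0$, then*

$$-\int wf'\ge-C_0\,t\,\big|\operatorname{Cov}\{(w/p)(X),f(X)\}\big|.$$

*Proof.* Write

$$-\int wf'=\int w\{h'-h'(x_0)\}f+h'(x_0)\int wf .$$

Since $\int w=0$, the last integral is the covariance in the statement, and Lemma 2 bounds $h'(x_0)$.

It remains to show that the first term is nonnegative. Put $\ell=h'(x_1^+)-h'(x_0)\ge0$. Since $h'$ is nondecreasing, the part over $[x_0,x_1^+]$ is at least $-2\bar f\ell\int_{x_0}^{x_1^+}(-w)_+$. The part to the right of $x_1^+$ is at least $\frac12\bar f\ell\int_{x_1^+}^{x_2^+}w$. Their sum is nonnegative, and the left side is treated in the same way. $\square$

### A.4 Dilation after Splitting

Fix $b\in(0,1/2)$ and $r\in(0,1)$. Call a point $v$ *deep* for a random vector $X$ if

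$$\Pr(\langle u,X-v\rangle\ge r)\ge b\quad\text{for every unit vector }u .$$

**Lemma 4.** *Let $X$ have independent standard coordinates and let $v$ be deep. Let $G$ be admissible for a closed convex set $K$, possibly empty, and put $\mathcal D=-\mathrm E\langle X-v,\nabla G(X)\rangle$.*

*(a) If $\Pr(X\notin K)<b$, then $\mathcal D\ge r\,\mathrm E(1-G)/C$ with $C$ absolute.*

*(b) In all cases $\mathcal D\ge-C_b$, where $C_b$ depends only on $b$.*

*Proof.* (a) The set $K$ contains the closed ball of radius $r$ about $v$. Otherwise separation would give $K\subset\{\langle u,x-v\rangle<r\}$ for some unit $u$, and hence $\Pr(X\notin K)\ge b$.

For $y\in K$, concavity of $\log G$ and $G(y)=1$ give $\langle\nabla G(x),y-x\rangle\ge0$. Where $\nabla G(x)\ne0$, take $y=v-r\nabla G(x)/|\nabla G(x)|$. This gives $\mathcal D\ge r\,\mathrm E|\nabla G|$. The median of $G(X)$ is 1, so (F3) finishes the proof.

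(b) Depth implies $m_j(v_j)\ge b$ for each $j$ and, by Chebyshev's inequality, $|v|\le b^{-1/2}$. We have $\mathcal D=-\sum_jR_j$, where

$$R_j=\int(x-v_j)\,p_jf_j' .$$

Put $\bar f=\mathrm EG$, $S_j^2=\operatorname{Var}f_j$ and $t_j=\mathrm E|f_j/\bar f-1|\le S_j/\bar f$. Take $t_0$ and $C_0$ from Lemma 2 with $m_0=b$.

Suppose first that $t_j\le t_0$. Since $(x-v_j)\{h_j'(x)-h_j'(v_j)\}\ge0$,

$$R_j\le-h_j'(v_j)\,\mathrm E[(X_j-v_j)f_j]\le C_0\big(S_j^2/\bar f+|v_j|S_j\big).$$

By (A.5), $\sum_jS_j^2\le\bar f$. These coordinates therefore contribute at most $C_0(1+b^{-1/2})$ in total.

Let $\ell$ be the number of remaining coordinates, and let $j$ be one of them. Put $Q_j=\sup p_jf_j$. The integrand of $R_j$ is positive only on an interval where $f_j$ is monotone. By (F1),

$$|x-v_j|\,p_j\le C_b\sqrt{p_j}\le C_b\sqrt{Q_j/f_j}.$$

Since $0<f_j\le1$, integration gives $R_j\le2C_b\sqrt{Q_j}$.

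Now tilt the law of $X$ by $G/\bar f$. The tilted law has relative entropy at most $-\log\bar f$ with respect to the original law. Its marginal densities $g_i=p_if_i/\bar f$ are log-concave and have relative entropies

$$H_i=\int g_i\log f_i-\log\bar f .$$

Relative entropy with respect to a product law is superadditive, so $\sum_iH_i\le-\log\bar f$. Pinsker's inequality then gives

$$\int g_j\log f_j\le-\sum_{i\ne j}H_i\le-(\ell-1)t_0^2/2 .$$

On the other hand, (F5) and $p_j\le1$ give $\int g_j\log f_j\ge\log Q_j-1$. The remaining coordinates thus contribute at most $C_b\,\ell\exp\{-(\ell-1)t_0^2/4\}$, which is bounded in $\ell$. $\square$

A *splitting* of a standard variable $X$ consists of a label $Y$, defined jointly with $X$, and an integrable center $o(Y)$. We require that the law of $X$ given $Y$ be either a log-concave density or a point mass, and that $o(Y)=X$ in the latter case. The flux of the splitting is

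$$\tilde J(x)=p(x)\,\mathrm E[x-o(Y)\mid X=x].$$

**Lemma 5.** *There is $\rho=\rho(b,r)>0$ with the following property. Split the independent standard variables $X_1,\dots,X_d$ independently, each with maximal correlation at most $\rho$. Given $Y=(Y_1,\dots,Y_d)$, discard the degenerate coordinates and standardize the others. Assume that in these coordinates the vector of centers is always deep. If $\varepsilon\le b-r$ and $G$ is admissible with $\mathrm E(1-G)\ge\varepsilon/2$, then*

$$-\sum_j\int\tilde J_jf_j'\ge r\varepsilon/C_1,$$

*where $C_1$ is absolute.*

*Proof.* The left side equals $\mathrm E\mathcal D(Y)$, where

$$\mathcal D(Y)=-\mathrm E[\langle X-o(Y),\nabla G(X)\rangle\mid Y].$$

Given $Y$, the coordinates are independent. Admissibility and the value of $\mathcal D(Y)$ are unaffected by fixing the degenerate coordinates and rescaling the others. So Lemma 4 applies conditionally, and its conclusions are trivial if all coordinates are degenerate.

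Let $\varepsilon_Y=\Pr(X\notin K\mid Y)$. By (F6) and Chebyshev's inequality,

$$\Pr(\varepsilon_Y\ge b)\le\rho^2\varepsilon/r^2 .$$

Use Lemma 4(b) on this event and Lemma 4(a) on its complement. This gives

$$\mathrm E\mathcal D(Y)\ge\frac rC\Big(\frac\varepsilon2-\frac{\rho^2\varepsilon}{r^2}\Big)-\frac{C_b\rho^2\varepsilon}{r^2},$$

which is at least $r\varepsilon/(4C)$ for small $\rho$. $\square$

### A.5 Proof of Theorem 1

Take $b=1/4$, $r=1/20$ and $\rho$ from Lemma 5. All constants in this proof are absolute. We take $\Delta_*\le1/16$, so that Lemma 1(i) applies.

**Step 1: The splitting.** Fix a large $L$, put $\tau=1/L$, and let $Z$ be uniform on $[0,L)$ and independent of $X$. Cut the support at the points where

$$m=\tau\mathrm e^{-Z-iL},\qquad i=0,1,2,\dots$$

Let $Y$ record $Z$ and the cell containing $X$. Each conditional law is a restriction of $p$ to an interval, and so is log-concave.

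Let $o(Y)$ be the conditional mean, plus a shift $v$ with $|v|\le1$ when the cell is the central one. For $L\ge4$ the central cell has probability at least $1/2$. Its conditional density is then at most 2, so its conditional standard deviation is at least $1/(2\sqrt{12})>1/7$.

**Step 2: Maximal correlation.** Let $\mathrm Eg(X)=0$ and $\mathrm Eg(X)^2=1$. The quantity $\mathrm E\{\mathrm E[g\mid Y]^2\}$ is the average over $Z$ of

$$\sum_{\text{cells}}\Big(\int_{\text{cell}}gp\Big)^2\Big/\int_{\text{cell}}p .$$

The complement of the central cell has mass at most $2\tau$. Since $g$ is centered, the central cell contributes at most $2\tau/(1-2\tau)$.

The left cells have the form $\{u\mathrm e^{-L}<F\le u\}$, where $u$ has intensity $du/(Lu)$ on $(0,\tau]$. By Hardy's inequality they contribute at most

$$\frac1{L(1-\mathrm e^{-L})}\int_0^\tau\Big(\frac1u\int_0^u|g\circ F^{-1}|\Big)^2du\le\frac4{L(1-\mathrm e^{-L})}.$$

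The right cells satisfy the same bound. Fix $L$ so large that the total is at most $\rho^2$.

**Step 3: The flux.** Let $x$ lie in a right cell $[y_1,y_2]$. By (F2),

$$L=\int_{y_1}^{y_2}\frac p{1-F}\ge(y_2-y_1)\frac{p(y_1)}{m(y_1)},\qquad p(x)\le\frac{p(y_1)}{F(y_1)}\le2p(y_1).$$

Hence $p(x)(y_2-y_1)\le2L\mathrm e^Lm(x)$. Left cells are treated in the same way. On the central cell $m\ge\tau\mathrm e^{-L}$, so its length is bounded by (F2). Therefore

$$|\tilde J|\le C_2m,$$

uniformly in $|v|\le1$. Also $\int\tilde J=-vP$, where $P\ge1/2$ is the probability that $X$ falls in the central cell.

**Step 4: Comparison.** By (A.1), choose $m_0<1/4$ such that $\pm J\ge m$ on the right and left parts of $\{m\le2m_0\}$, respectively. Put

$$\eta=\frac{m_0^2}{16C_2},\qquad v_j=-\frac{\lambda_j\delta_j}{\eta P},\qquad w_j=J_j-\eta\tilde J_j .$$

Then $\int w_j=0$. In conditionally standardized coordinates, the vector of centers has norm at most $14\Delta/\eta$. Choose $\Delta_*$ so that this is at most $1/20$, which also ensures $|v_j|\le1$. By (F1) and (F4), the vector of centers is deep, because $1/\mathrm e-1/10>1/4$.

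Each $w_j$ is $m_0$-outward. Take $x_0$ from Lemma 1, take $x_1^\pm$ where $m=2m_0$, and take $x_2^\pm$ where $m=m_0$. Beyond $x_1^\pm$ we have $\pm w_j\ge m/2$. Each band between $x_1^\pm$ and $x_2^\pm$ has length at least $m_0$, so the integral of $\pm w_j$ over it is at least $m_0^2/2$. Since $J_j$ has the sign of $x-x_0$, the wrongly signed part of $w_j$ has integral at most

$$\eta C_2\int m\le\sqrt3\,m_0^2/16<m_0^2/8 .$$

**Step 5: Conclusion.** Let $\varepsilon\le1/5$. By (A.5), $\sum_jt_j^2\le4\varepsilon$. For small $\varepsilon$, Lemma 3 therefore applies to every coordinate.

The variables $Z_j=(w_j/p_j)(X_j)$ are independent and centered. By (A.1), Step 3 and (F2), their fourth moments are bounded. Hence $\|\sum_ju_jZ_j\|_4\le C$ for unit $u$, and Hölder's inequality gives

$$\Big(\sum_j\operatorname{Cov}(Z_j,f_j)^2\Big)^{1/2}=\sup_{|u|=1}\mathrm E\Big[(1-G)\sum_ju_jZ_j\Big]\le C\varepsilon^{3/4}.$$

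Lemma 3 and Cauchy–Schwarz now give $-\sum_j\int w_jf_j'\ge-C\varepsilon^{5/4}$. Adding $\eta$ times the inequality of Lemma 5, we obtain

$$-\sum_j\int J_jf_j'\ge\frac{\eta r}{C_1}\,\varepsilon-C\varepsilon^{5/4}.$$

This proves (A.6), with $\kappa=\eta r/(2C_1)$, for all $\varepsilon$ below an absolute constant. $\square$

### A.6 Proof of Theorem 2

Choose $r\in(0,1)$ so small that

$$b=1-\Phi(2D+r)-2r$$

satisfies $1-c\le b-r$. Take $\rho$ from Lemma 5. We choose further constants in this order: $\gamma\in(0,1/4)$ small, $L$ large, $\tau$ small, and $a$ large. Each depends only on $c$, $D$ and the earlier choices. Put $\eta=1/2-\gamma$.

Below, $o(1)$ refers to $a\to\infty$ with the other constants fixed. It is uniform over arms and over $x$. In Steps 1–5, $C$ may depend on $D$.

**Step 1: Regularity of the tails.** Let $U=-\log p$. The ratio $U''/U'^2$ is invariant under affine changes of variable. For the standard normal, $\text{Gamma}(\alpha,1)$ and $\text{Beta}(\alpha,\beta)$ densities, in their original variable $y$, it equals

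$$\frac1{y^2},\qquad \frac{\alpha-1}{(y-\alpha+1)^2},\qquad \frac1{\alpha+\beta-2}\Big\{1+\frac{y_0(1-y_0)}{(y-y_0)^2}\Big\},$$

respectively, where $y_0$ is the beta mode. Thus $U''/U'^2\le C/x^2+C/a$ for $|x|\ge4$ and large $a$.

By (A.2), the set $\{p<\mathrm e^L\tau\}$ lies outside any prescribed bounded interval once $\tau$ is small and $a$ is large. Using also the convexity of $U$ and (A.1), we can arrange that

$$|U'|\ge L,\qquad U''\le U'^2/L,\qquad \operatorname{sign}(x)J\ge6Lm\qquad\text{on }\{p<\mathrm e^L\tau\}.\tag{A.7}$$

On this set $|(p/U')'|\le2p$. Integrating to the nearer end of the support gives

$$p/|U'|\le2m.\tag{A.8}$$

**Step 2: A splitting into symmetric pieces.** Define

$$q(x)=\big(\min\{p(x),p(-x)\}-\tau\big)_+,\qquad I_y^\pm=\{x:\ \pm x>0,\ y<p(x)<\mathrm e^Ly\},\quad 0<y<\tau,$$

where $p$ is extended by zero outside its support. The function $q$ is even and log-concave, and each $I_y^\pm$ is an interval. Write

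$$p=q+\int_0^\tau\big(1_{I_y^+}+1_{I_y^-}\big)dy+p_{\rm rem}.\tag{A.9}$$

The middle term equals $(\min(p,\tau)-\mathrm e^{-L}p)_+$. By (A.2) and (F1),

$$0\le p_{\rm rem}\le\{\mathrm e^{-L}+o(1)\}p,\qquad P:=\int q\ge1-C\sqrt\tau-o(1).$$

Let $Y$ be the component of (A.9) from which $X$ is drawn. In the component $p_{\rm rem}$, let $Y$ also record $X$. Every conditional law is then symmetric: it is the central law $q/P$, a uniform law, or a point mass. Let $o(Y)$ be the conditional mean, except that the central piece receives the center

$$v=-\frac{\lambda\delta}{\eta P}.$$

With $w=J-\eta\tilde J$, this choice gives $\int w=0$.

**Step 3: Maximal correlation.** On $I=I_y^\pm$ the function $U$ changes by $L$. By (A.7), $|U'|$ varies there by a factor of at most $\mathrm e$. If $u_0$ is its infimum on $I$, then

$$\frac L{\mathrm eu_0}\le|I|\le\frac L{u_0},\qquad \int_I\sqrt{y/p}\,dx\le\frac2{u_0}.\tag{A.10}$$

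Let $g$ be centered with $\mathrm Eg^2=1$. Cauchy–Schwarz gives

$$\frac1{|I|}\Big(\int_Ig\Big)^2\le\frac{2\mathrm e}L\int_Ig^2\sqrt{p/y}\,dx .$$

Since $\int_0^p\sqrt{p/y}\,dy=2p$, the uniform pieces contribute at most $4\mathrm e/L$ to $\mathrm E\{\mathrm E[g\mid Y]^2\}$. The point masses contribute at most $\mathrm e^{-L}+o(1)$. The central piece contributes $\{\int g(p-q)\}^2/P\le(1-P)/P$. With our order of choices, the total is at most $\rho^2$.

**Step 4: Depth.** As $\tau\to0$ and $a\to\infty$, the central law tends to $N(0,1)$ together with its variance, and $P\to1$. Given $Y$, let $X'$ and $v'$ be the conditionally standardized vector and center. The vector $v'$ is supported on the central coordinates. Since $\Delta\le D$, our choices of $\gamma$, $\tau$ and $a$ can ensure $|v'|\le2D+r$.

Couple each standardized central coordinate, independently, with a standard normal variable at small $L^2$ distance. The errors are centered and independent. So every unit linear combination of central coordinates is equally close in $L^2$ to a standard normal variable. We may therefore assume that its distribution function is within $r$ of $\Phi$.

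Let $u$ be a unit vector, with central part $u_c$. The variable $\langle u,X'\rangle$ has density at most 1, so

$$\Pr(\langle u,X'-v'\rangle\ge r)\ge\Pr\{\langle u,X'\rangle\ge(2D+r)|u_c|\}-r .$$

If $u_c=0$, the right side is $1/2-r\ge b$. Otherwise $\langle u,X'\rangle$ is the sum of the symmetric unimodal variable $\langle u_c,X'\rangle$ and an independent symmetric variable. By Anderson's inequality, adding the latter cannot reduce the tail beyond a positive threshold. The right side is thus at least $1-\Phi(2D+r)-2r=b$. Hence $v'$ is deep and Lemma 5 applies.

**Step 5: The remainder is small and outward.** We have $\tilde J=(x-v)q+B$, where $B$ is the flux of the uniform pieces. It vanishes unless $p<\mathrm e^L\tau$. By (A.7) and (A.10),

$$|B|\le\min(p,\tau)\,\min(1,\mathrm eL/|U'|).\tag{A.11}$$

Put $\chi=\delta+\eta v$, so that $|\chi|\le C\sqrt\tau+o(1)$. Then

$$w=\gamma xp+(\eta x+\delta)(p-q)+\chi q-\eta B+\{J-(x/2+\delta)p\}.\tag{A.12}$$

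Here $|B|\le p-q$, and $\sup(1+|x|)(p-q)\le C\sqrt\tau+o(1)$ by (F1). Cauchy–Schwarz also gives

$$\|(1+|x|)(1-q/p)\|_{L^2(p)}\le C(1-P)^{1/4}.$$

Together with (A.2), these bounds show that for small $\tau$ and large $a$,

$$\sup|w|\le\gamma,\qquad \|w/p\|_{L^2(p)}\le2\gamma.\tag{A.13}$$

We next check the sign of $w$. Where $p\le\tau$ we have $q=0$. There (A.11), (A.8) and (A.7) give $|\tilde J|\le6Lm\le\operatorname{sign}(x)J$, so $w$ has the sign of $x$.

The set where $p>\tau$ is bounded, and on it $p-q=\tau+o(1)$. There (A.12) gives

$$\operatorname{sign}(x)\,w\ge\gamma|x|p+\tau(\eta|x|-D-1)-C\sqrt\tau\,p-o(1).$$

The second term is nonnegative for $|x|\ge4(D+1)$. For smaller $|x|$, the density $p$ is bounded below in terms of $D$. Hence, for small $\tau$ and large $a$, the right side is at least $\gamma p/4$ when $|x|\ge1$.

On $[-1,1]$ the wrongly signed part of $w$ is at most $C\sqrt\tau+o(1)$, which can be made an arbitrarily small multiple of $\gamma$. It follows that $w$ is $m_0$-outward with

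$$x_0=0,\qquad x_1^\pm=\pm1,\qquad x_2^\pm=\pm2,\qquad m_0=1/100 .$$

**Step 6: Conclusion.** The constants $t_0$ and $C_0$ for this $m_0$ are absolute. Put $S_j^2=\operatorname{Var}f_j$. Since $\mathrm EG\ge1/2$, we have $t_j\le2S_j$.

If $t_j\le t_0$, Lemma 3 and (A.13) give $-\int w_jf_j'\ge-4C_0\gamma S_j^2$.

If $t_j>t_0$, we use that $f_j$ has total variation at most 2. Then (A.13) gives

$$-\int w_jf_j'\ge-2\gamma\ge-8\gamma S_j^2/t_0^2 .$$

Summing and using (A.5), we get $-\sum_j\int w_jf_j'\ge-C_3\gamma\varepsilon$ with $C_3$ absolute. Lemma 5 now yields

$$-\sum_j\int J_jf_j'\ge\Big(\frac r{4C_1}-C_3\gamma\Big)\varepsilon .$$

Because $C_1$ and $C_3$ are absolute, we may require $\gamma\le r/(8C_1C_3)$ at the outset. This proves (A.6) with $\kappa=r/(8C_1)$. $\square$

### A.7 Proof of Theorem 3

Fix $e\in I$, and let $\mu(n')$ be the posterior mean of $\theta$ in one arm at size $n'\ge n$. It is finite because $\exp\{e\omega-\psi(\omega)\}$ is bounded.

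Suppose that $\mu(n')\ne\mu(n)$. Take the half-space on which $d^{-1}\sum_j\theta_j$ is closer to $\mu(n)$ than to $\mu(n')$. By the law of large numbers, $\xi(n)\to1$ and $\xi(n')\to0$ as $d\to\infty$, contrary to the assumption. Thus $\mu$ is constant on $[n,\infty)$.

As $n'\to\infty$, the posterior concentrates at $\theta=e$. Outside any neighborhood of $e$, its density relative to the posterior at size $n$ tends to zero uniformly. Hence $\mu(n')\to e$, and so $\mu(n)=e$ for every $e\in I$.

We finish with the transform argument of Diaconis and Ylvisaker (1979). Put $\nu=\pi\exp(-n\psi)$. We have shown that

$$\int\{n\psi'(\omega)-z\}\exp(z\omega)\,\nu(\omega)\,d\omega=0\qquad\text{for all }z\in nI .$$

Both terms are absolutely integrable, so the identity extends analytically to the strip $\operatorname{Re}z\in nI$. Uniqueness of Fourier transforms along a vertical line gives $\nu'=-n\psi'\nu$ in the sense of distributions. Therefore $\pi'=0$, and $\pi$ is constant. $\square$
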